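\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\refname}{\centering REFERENCES}

\begin{document}

\begin{flushright}
{\large\bf A Short Proof of Covariate Balance\\ under Pairwise Sequential Randomization}
\end{flushright}

\bigskip

\begin{quote}
{\em SUMMARY:} Pairwise sequential randomization (PSR) splits each pair of units between two treatments, using a coin that favors the better balanced split. The main theorem of Qin, Li, Ma and Hu states that, for normal covariates, the Mahalanobis distance between the resulting groups is $O_p(n^{-1})$. We give a short proof that uses no Markov chain theory, drift theorem or exponential moment. A telescoping sum bounds the expected imbalance on average over time. The triangle inequality shows that the expected imbalance is subadditive, so it never exceeds twice that average. The resulting bound is explicit in the number of covariates and the bias of the coin. A separate elementary argument shows that the rate persists without normality, and when the allocation uses an estimated covariance matrix. The optimal precision of the unadjusted treatment effect estimate follows.
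\end{quote}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

A comparison of two treatments is more precise when the two groups have similar covariates. Complete randomization (CR) gives limited protection in this respect, because the Mahalanobis distance $M(n)$ between the group means remains of order one as the sample size $n$ grows. Rerandomization with a fixed threshold \citep{MR} reduces this distance but does not change its order. \citet{Qin16} introduced pairwise sequential randomization (PSR), which applies a biased coin \citep{Efron} to one pair of units at a time; see also \citet{Qin24}. Their main theorem (Theorem 2.1) is that $M(n)=O_p(n^{-1})$ for normal covariates. From it they deduce that the difference in sample means is asymptotically as precise as the regression-adjusted estimate (their Theorem 3.3).

It is easy to see that a large imbalance tends to shrink at the next step. The difficulty is to turn this into a bound that holds at every sample size. \citet{Qin16} do so through the stability theory of Markov chains \citep{MT}, as do \citet{HuHu} and \citet{Ma24} for related designs. A complete proof along these lines must also check irreducibility and a small-set condition, and then apply an ergodic theorem. \citet{Zhang} dispenses with irreducibility by using the moment theorem of \citet{PR}. \citet{FM} avoid Markov chain theory altogether. Their general criterion assumes an exponential moment and allows the allocation rule to be updated from past data, and for minimization they state the conclusion under second moments. The shortest self-contained route we know of is the exponential test function of \citet{Hajek}. It requires an expansion of the norm outside a large ball, a sufficiently small exponent with a remainder estimate, and a separate bound inside the ball.

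The closest work to ours concerns the greedy signing of random vectors, which corresponds to a coin that always picks the better split \citep{Aru}. For steps uniform on a sphere, \citet{Albors} use rotation invariance to obtain a one-dimensional recursion for the norm. They prove Harris recurrence, bound the tails with an exponential test function, and then find the stationary mean from a second moment identity. \citet{KL} also study the radial evolution of a greedy rule, for random matrices.

We borrow the radial recursion from \citet{Albors}, and the second moment calculation from them and from \citet{Qin16}. Our observation is that these two facts already suffice, because the recursion is a composition of independent $1$-Lipschitz maps. Subadditivity for such compositions is classical \citep[see, e.g.,][]{KM}, and with one covariate the maps are those of the reflected random walk \citep{PW}. We have not seen subadditivity used to bound the imbalance. The resulting proof has three merits: (i) it needs only the triangle inequality and a telescoping sum; (ii) it has no threshold or auxiliary constant to choose; and (iii) it gives an explicit finite sample bound.

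Section \ref{sec:psr} recalls the procedure and states the balance theorem, together with an extension to estimated covariance matrices. Section \ref{sec:est} turns to the treatment effect, and Section \ref{sec:disc} comments on the scope of the arguments. Complete proofs are in Section \ref{sec:app}.

\section{Pairwise Sequential Randomization}\label{sec:psr}

\subsection{The Procedure and Its Balance}

Let the covariates $x_1,\dots,x_n\in\mathbb{R}^p$ be independent and identically distributed (i.i.d.) with nonsingular covariance matrix $\Sigma$. Write $T_i=1$ if unit $i$ receives treatment 1 and $T_i=0$ if it receives treatment 2. If the groups have sizes $n_1,n_2$ and covariate means $\bar x_1,\bar x_2$, their Mahalanobis distance is
\[
M(n)=\frac{n_1n_2}{n}\,(\bar x_1-\bar x_2)^T\Sigma^{-1}(\bar x_1-\bar x_2).
\]
Let $\widehat\Sigma_i$ be the sample covariance matrix of the first $i$ units, and let $\widehat M(n)$ be the same distance with $\widehat\Sigma_n$ in place of $\Sigma$. Given $1/2<q\le1$, PSR proceeds as follows.
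\begin{enumerate}
\item[(1)] Put the units in random order and group them into consecutive pairs. Each pair will contribute one unit to each treatment.
\item[(2)] Split the first pair by setting $(T_1,T_2)=(1,0)$.
\item[(3)] For $k=2,\dots,\lfloor n/2\rfloor$, compute $M(2k)$ under both splits of pair $k$. Take the split with the smaller value with probability $q$, and the other split otherwise. Break ties with a fair coin.
\item[(4)] If one unit remains, assign it with a fair coin.
\end{enumerate}

The following is the main theorem of \citet{Qin16}, with an explicit bound added.

\begin{theorem}\label{thm:main}
If the covariates are i.i.d.\ multivariate normal, then under PSR both $M(n)$ and $\widehat M(n)$ are $O_p(n^{-1})$. Moreover, for every even $n$,
\begin{equation}\label{eq:bound}
\E\sqrt{nM(n)}\le\frac{\sqrt{\pi}\,p}{2q-1}.
\end{equation}
\end{theorem}

The proof rests on two inequalities for the expected length $a_k$ of the standardized imbalance vector after $k$ pairs. With $c=(2q-1)\sqrt{2/\pi}$, they are
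\[
\frac{a_0+\dots+a_m}{m+1}\le\frac{p}{2c}
\qquad\text{and}\qquad
a_m\le a_j+a_{m-j}\quad(0\le j\le m).
\]
Averaging the second over $j$ and applying the first gives $a_m\le p/c$, which is \eqref{eq:bound}.

\subsection{Settings with an Estimated Covariance Matrix}

In applications, Step (3) itself may use an estimate of $\Sigma$. \citet{Qin16} consider three choices of the matrix with which pair $k$ is allocated:
\begin{enumerate}
\item[(a)] the true matrix $\Sigma$, as above;
\item[(b)] $\widehat\Sigma_n$, when all units are available in advance, as in causal inference studies;
\item[(c)] $\widehat\Sigma_{2k-2}$, after a burn-in of fixed length, when units arrive sequentially, as in clinical trials.
\end{enumerate}
During the burn-in, or if the estimate is singular, a fair coin splits the pair. Under (b) and (c) the imbalance vector is no longer a Markov chain, and under (b) each assignment depends on later units as well. The next result covers all three choices and drops normality. It is not needed for Theorem \ref{thm:main}.

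\begin{theorem}\label{thm:general}
Suppose that the covariates are i.i.d.\ with finite second moments and nonsingular covariance matrix. Under PSR with any of (a), (b) or (c), both $M(n)$ and $\widehat M(n)$ are $O_p(n^{-1})$.
\end{theorem}

The proof compares the imbalance, path by path, with the maximum of a random walk of negative mean. This device comes from the theory of queues \citep{Lindley,Loynes}. The only limit theorem it requires is the strong law of large numbers.

\section{Treatment Effect Estimation}\label{sec:est}

\subsection{Framework}

Suppose that the outcomes satisfy
\begin{equation}\label{eq:model}
y_i=\mu_1T_i+\mu_2(1-T_i)+\beta^Tx_i+\epsilon_i,
\end{equation}
where the errors are i.i.d.\ with mean zero and variance $\sigma_\epsilon^2$, and are independent of the covariates and assignments. We compare two estimates of $\tau=\mu_1-\mu_2$. The first is the difference in means, $\hat\tau=\bar y_1-\bar y_2$. The second, $\tilde\tau$, comes from the least squares fit of \eqref{eq:model}. A subscript indicates the design. CR may mean either independent fair coins or a uniformly random equal split.

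\subsection{Theoretical Properties}

The balance results yield the optimal precision theorem of \citet{Qin16}. For normal covariates and choice (a), the deduction uses only Theorem \ref{thm:main}.

\begin{theorem}[Optimal precision]\label{thm:opt}
Assume \eqref{eq:model} and the conditions of Theorem \ref{thm:general}. Then each of
\[
\sqrt n(\hat\tau_{\rm PSR}-\tau),\qquad
\sqrt n(\tilde\tau_{\rm PSR}-\tau),\qquad
\sqrt n(\tilde\tau_{\rm CR}-\tau)
\]
converges in distribution to $N(0,4\sigma_\epsilon^2)$, whereas
\[
\sqrt n(\hat\tau_{\rm CR}-\tau)\overset{D}{\to}N(0,\,4\sigma_\epsilon^2+4\beta^T\Sigma\beta).
\]
The last variance is strictly larger unless $\beta=0$.
\end{theorem}

\section{Discussion}\label{sec:disc}

The bound \eqref{eq:bound} holds for every $p$ and every even $n$. For normal covariates with known covariance, it therefore gives $M(n)=O_p(p^2/n)$ along even $n$, however $p$ grows. For a related design and more general covariates, \citet{TZ} show that the expected squared norm of the imbalance vector lies between the orders $p^2$ and $n^{\varepsilon}p^{2-\varepsilon}$ when $p=o(n)$. Our bound has no factor $n^\varepsilon$, but it controls only the first moment of the norm.

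Apart from fixing the constant, normality enters the proof of Theorem \ref{thm:main} only through rotation invariance. Theorem \ref{thm:general} needs no such invariance and so applies to discrete and mixed covariates. In exchange, it treats $p$ as fixed and gives no explicit constant. An analogue of \eqref{eq:bound} in that generality would be of interest.

\section{APPENDIX}\label{sec:app}

We first fix notation. Random ordering does not change the law of an i.i.d.\ sample, so we take the units to be the first $n$ terms of an infinite i.i.d.\ sequence. Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the operator norm. Using the symmetric square root, put $z_i=\Sigma^{-1/2}x_i$ and
\[
D_k=\frac{z_{2k-1}-z_{2k}}{\sqrt2},\quad
\Delta_k=(2T_{2k-1}-1)D_k,\quad
S_k=\sum_{j=1}^k\Delta_j,\quad R_k=|S_k|,
\]
with $S_0=0$. The $D_k$ are i.i.d.\ with mean zero and covariance $I$, and $M(2k)=R_k^2/k$.

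Represent the biased coins by i.i.d.\ signs $\kappa_k$, independent of the covariates, with $P(\kappa_k=1)=q$. The better split is taken when $\kappa_k=1$. Since Step (3) compares $|S_{k-1}+D_k|$ with $|S_{k-1}-D_k|$, under choice (a) we have
\begin{equation}\label{eq:rule}
S_{k-1}^T\Delta_k=-\kappa_k|S_{k-1}^TD_k|.
\end{equation}
This also holds for the first pair and for ties, where both sides vanish.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $S_{k-1}=R_{k-1}u_k$, where $u_k$ is a unit vector (a fixed one if $S_{k-1}=0$), and put
\[
g_k=\kappa_k|u_k^TD_k|,\qquad h_k=\big\{|D_k|^2-(u_k^TD_k)^2\big\}^{1/2}.
\]
The vector $D_k\sim N(0,I)$ is rotation invariant, so the conditional law of $(g_k,h_k)$ given the first $k-1$ steps is always the same. Hence $(g_k,h_k)$ is independent of those steps, these pairs are i.i.d., and $\E g_k=c=(2q-1)\sqrt{2/\pi}$. By \eqref{eq:rule},
\begin{equation}\label{eq:radial}
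R_k^2=R_{k-1}^2-2g_kR_{k-1}+|D_k|^2=(R_{k-1}-g_k)^2+h_k^2.
\end{equation}

Let $a_k=\E R_k$. Take expectations in the first equality of \eqref{eq:radial} and sum over $k=1,\dots,m+1$ to get
\begin{equation}\label{eq:average}
0\le\E R_{m+1}^2=(m+1)p-2c\sum_{j=0}^m a_j.
\end{equation}
The second equality says that $R_k=f_k(R_{k-1})$, where $f_k(r)$ is the distance in the plane from $(r,0)$ to $(g_k,h_k)$. Each $f_k$ is $1$-Lipschitz by the triangle inequality. Thus, for $0\le j\le m$,
\[
R_m=f_m\circ\dots\circ f_{j+1}(R_j)\le R_j+f_m\circ\dots\circ f_{j+1}(0).
\]
The maps are i.i.d.\ and $R_0=0$, so the last term has the law of $R_{m-j}$. Therefore $a_m\le a_j+a_{m-j}$. Averaging over $j$ and using \eqref{eq:average}, we obtain
\[
a_m\le\frac{2}{m+1}\sum_{j=0}^m a_j\le\frac pc.
\]
For $n=2m$ we have $\sqrt{nM(n)}=\sqrt2R_m$, so this proves \eqref{eq:bound}. By Markov's inequality, $R_m=O_p(1)$.

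It remains to account for an unpaired unit and for $\widehat M(n)$. Let $\bar z$ be the mean of $z_1,\dots,z_n$. Since $\sum_i(2T_i-1)(z_i-\bar z)=(2n_1n_2/n)(\bar z_1-\bar z_2)$,
\begin{equation}\label{eq:transfer}
M(n)=\frac{n}{4n_1n_2}\Big|\sum_{i=1}^n(2T_i-1)(z_i-\bar z)\Big|^2,
\qquad
\widehat M(n)\le\|\Sigma^{1/2}\widehat\Sigma_n^{-1}\Sigma^{1/2}\|\,M(n).
\end{equation}
The sum equals $\sqrt2S_m$ if $n=2m$, and $\sqrt2S_m\pm(z_n-\bar z)$ if $n=2m+1$. Also $4n_1n_2\ge n^2-1$, $\E|z_n-\bar z|^2\le p$, and $\widehat\Sigma_n\to\Sigma$ in probability. Hence both distances are $O_p(n^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The preceding paragraph used neither normality nor the rule for splitting pairs. It therefore suffices to show that $R_m=O_p(1)$ for $m=\lfloor n/2\rfloor$. Put $A_k=I$ under (a), and $A_k=\Sigma^{1/2}\widehat\Sigma_i^{-1}\Sigma^{1/2}$ if pair $k$ is allocated with $\widehat\Sigma_i$. The rule \eqref{eq:rule} becomes
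\begin{equation}\label{eq:ruleA}
(A_kS_{k-1})^T\Delta_k=-\kappa_k|(A_kS_{k-1})^TD_k|.
\end{equation}

{\bf Part I}: choice of a block length. For a block $B$ of $L$ consecutive pairs, define
\[
W=\sum_{k\in B}|D_k|,\qquad Y(u)=\sum_{k\in B}\kappa_k|u^TD_k|,\qquad G=\min_{|u|=1}Y(u).
\]
Let $\gamma=(2q-1)\min_{|u|=1}\E|u^TD_1|$. This is positive by compactness, because $\E(u^TD_1)^2=1$ for every unit vector $u$. For such $u$ we have $\E Y(u)\ge\gamma L$ and $\operatorname{Var}Y(u)\le L$. Moreover, $Y$ is $W$-Lipschitz and $\E W\le L\sqrt p$. Take a finite $\delta$-net $\mathcal N$ of the unit sphere with $\delta=\gamma/(2\sqrt p)$. Then
\[
\E G\ge\gamma L-\sum_{u\in\mathcal N}\E|Y(u)-\E Y(u)|-\delta\,\E W
\ge\frac{\gamma L}{2}-|\mathcal N|\sqrt L.
\]
Fix $L$ so that $\E G>0$. Since $\E W^2<\infty$, we can then fix $0<\eta<1$ so that
\[
\xi(B)=-G+2\eta(1+2W)W
\]
has negative mean. This variable depends only on $(D_k,\kappa_k)_{k\in B}$, so disjoint blocks give i.i.d.\ copies of it.

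{\bf Part II}: a deterministic inequality. Let $B=\{s+1,\dots,t\}$ with $t=s+L$. Suppose that \eqref{eq:ruleA} holds with $\|A_k-I\|\le\eta$ for every $k\in B$. We claim that
\begin{equation}\label{eq:lindley}
R_t\le\max\{1/\eta,\ R_s+\xi(B)\}.
\end{equation}
Assume that $R_t>1/\eta$, and put $u=S_t/R_t$ and $v_k=A_kS_{k-1}/R_t$. For $k\in B$,
\[
|v_k-u|\le|(A_k-I)u|+|A_k(S_{k-1}-S_t)|/R_t\le\eta(1+2W).
\]
By \eqref{eq:ruleA}, $v_k^T\Delta_k=-\kappa_k|v_k^TD_k|$. Replacing $v_k$ by $u$ on both sides gives
\[
u^T\Delta_k\le-\kappa_k|u^TD_k|+2\eta(1+2W)|D_k|.
\]
Hence $R_t=u^TS_s+\sum_{k\in B}u^T\Delta_k\le R_s+\xi(B)$, as claimed.

{\bf Part III}: iteration. For an integer $K$ exceeding the burn-in length, let $\Omega_K$ be the event that, for all $i\ge2K$, the matrix $\widehat\Sigma_i$ is invertible and $\|\Sigma^{1/2}\widehat\Sigma_i^{-1}\Sigma^{1/2}-I\|\le\eta$. By the strong law, $P(\Omega_K)\to1$ as $K\to\infty$.

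For $m\ge K$, put $J=\lfloor(m-K)/L\rfloor$ and count blocks backward from $m$:
\[
B_j=\{m-jL+1,\dots,m-(j-1)L\},\qquad j=1,\dots,J.
\]
On $\Omega_K$, inequality \eqref{eq:lindley} applies to each of these blocks under each of (a), (b) and (c). Iterating it, and using $m-JL<K+L$, we find that on $\Omega_K$
\[
R_m\le\frac1\eta+\sum_{k=1}^{K+L}|D_k|+\max_{0\le j\le J}\ \sum_{l=1}^j\xi(B_l).
\]
The first two terms do not depend on $n$. The third is stochastically dominated by the all-time maximum of a random walk with i.i.d.\ steps distributed as $\xi(B)$. That maximum is almost surely finite by the strong law, since $\E\xi(B)<0$. Consequently,
\[
\lim_{r\to\infty}\limsup_{n\to\infty}P(R_m>r)\le1-P(\Omega_K).
\]
Letting $K\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Under both designs, $n_1/n\to1/2$ in probability. Let $w_i$ be i.i.d.\ variables with finite variance that are independent of the assignments. Given the assignments, $\bar w_1$ and $\bar w_2$ are the means of two independent samples, so the central limit theorem gives
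\begin{equation}\label{eq:clt}
\sqrt n(\bar w_1-\bar w_2)\overset{D}{\to}N(0,4\operatorname{Var}w_1).
\end{equation}
Put $d=\bar x_1-\bar x_2$ and $e=\bar\epsilon_1-\bar\epsilon_2$, and let $\hat\beta$ be the least squares estimate of $\beta$. The model and the normal equations give
\begin{equation}\label{eq:decomp}
\hat\tau-\tau=e+\beta^Td,\qquad \tilde\tau-\tau=e+(\beta-\hat\beta)^Td.
\end{equation}
By \eqref{eq:clt}, $\sqrt n\,e\overset{D}{\to}N(0,4\sigma_\epsilon^2)$ under both designs.

Under PSR, $M(n)=O_p(n^{-1})$ means that $d=O_p(n^{-1})$, which proves the claim for $\hat\tau_{\rm PSR}$. Under CR, \eqref{eq:clt} applies to $w_i=\epsilon_i+\beta^Tx_i$, which proves the claim for $\hat\tau_{\rm CR}$. It also applies to each coordinate of $x_i$. Thus $\sqrt n\,d=O_p(1)$ under both designs.

Finally, the within-group scatter matrix $Q=(n-1)\widehat\Sigma_n-(n_1n_2/n)dd^T$ satisfies $Q/n\to\Sigma$ in probability. Given the covariates and assignments, and when $Q$ is invertible, $\hat\beta$ has mean $\beta$ and covariance $\sigma_\epsilon^2Q^{-1}$. Hence $\hat\beta\to\beta$ in probability, and $\sqrt n(\beta-\hat\beta)^Td=o_p(1)$. The claims for $\tilde\tau_{\rm PSR}$ and $\tilde\tau_{\rm CR}$ now follow from \eqref{eq:decomp}.
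\end{proof}

\end{document}
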